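# Technical Note: Warehouse Capacity Expansion by Back Substitution

Claude

*Autonomous unpublished manuscript*

### Abstract

In the deterministic warehouse problem, a firm produces, stores and sells one product at known unit costs and prices, with a limit on storage but none on production or sales rates. Al-Gwaiz, Chao and Romeijn added $N$ independent capacity expansion projects and gave an algorithm that solves the $T$-period problem in $\mathcal O(NT)$ time. Their proof uses the KKT conditions. We give a shorter, self-contained proof of the same theorem, including the existence of an integer optimum for the linear relaxation. The decisions are eliminated from the profit in reverse order, in a three-line calculation that yields both the recursion of the algorithm and its optimality. The same calculation recovers their result on cost efficiency projects, which assumes that no selling price is below the initial production cost.

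## 1 Introduction

Cahn [3] asked how a warehouse of fixed size should be filled and emptied when all future costs and prices are known. Charnes and Cooper [4] solved this problem by linear programming. Al-Gwaiz, Chao and Romeijn [1] allow the firm to enlarge the warehouse as well, using $N$ projects, each of which can be executed at most once in $T$ periods. Their main theorem [1, Theorem 2] states that an explicit algorithm finds optimal investments, production and sales in $\mathcal O(NT)$ time.

The proof in [1] forms the Lagrangian of a linear relaxation and derives six families of KKT conditions, each consisting of two inequalities and a complementary slackness equation. The two families for investments are checked by cases. The verification of the four families for production and sales is left to the reader.

In this note we replace all of these steps with one observation. Writing $a^+=\max\{a,0\}$, we have

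$$
as\le a^+U\quad\text{for }0\le s\le U,\qquad\text{with equality if } s=U\cdot\mathbf 1_{\{a^+>0\}}. \tag{1}
$$

This suffices because the constraints are triangular: each production or sales quantity lies between zero and a single upper bound, which is affine in the earlier decisions. Applying (1) to the last decision therefore leaves an affine function of the earlier ones, and the step can be repeated. The positive parts that arise are the numbers computed by the algorithm, and the equality cases are its decisions. No optimality conditions remain to be checked.

The algorithms are those of [1], built on [4], and the observation that their multipliers do not depend on the capacities is also from [1]. The closest precedent for our argument is the backward valuation of stock in dynamic programming. Bellman [2] applied dynamic programming to the fixed warehouse, Dreyfus [6] obtained explicit recursions from it, and Charnes, Drèze and Miller [5] treated a stochastic version. We borrow this idea, but by treating one scalar at a time we need neither to determine a value function nor to compare the four combinations of selling and producing. Other approaches use networks. Eastman [7] reduces the warehouse problem to a shortest route problem, and Wolsey and Yaman [8] derive unit flow formulations for fixed-cost variants from their extreme points. Our proof needs no such reduction and invokes none of these results.

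Section 2 carries out the elimination for given capacities, and Section 3 deduces the capacity expansion theorem. Section 4 treats cost efficiency projects, and Section 5 concludes.

## 2 Production and Sales with Given Capacities

In period $t=1,\dots,T$, the firm first sells $y_t$ units from stock at unit price $p_t$, and then produces $x_t$ units at unit cost $c_t$. The closing inventory

$$I_t=I_{t-1}-y_t+x_t$$

may not exceed the capacity $B_t$. As in [1], the initial stock fits in the warehouse and capacity never falls, so that $0\le I_0\le B_0\le B_1\le\dots\le B_T$. Prices and costs are arbitrary real numbers. The problem is

$$
\textbf{WH:}\qquad \max\ \sum_{t=1}^T(p_ty_t-c_tx_t)
$$

$$
\text{s.t.}\quad 0\le y_t\le I_{t-1},\qquad 0\le x_t\le B_t-I_{t-1}+y_t,\qquad t=1,\dots,T. \tag{2}
$$

**Algorithm 1** (Production and Sales [1, 4]).

*Step 1:* Set $v_{T+1}=0$. For $t=T,\dots,1$, compute

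$$
\mu_t=(v_{t+1}-c_t)^+,\qquad \lambda_t=(p_t-v_{t+1}+\mu_t)^+,\qquad v_t=v_{t+1}-\mu_t+\lambda_t .
$$

*Step 2:* For $t=1,\dots,T$, set

$$
y_t=I_{t-1}\cdot\mathbf 1_{\{\lambda_t>0\}},\qquad x_t=(B_t-I_{t-1}+y_t)\cdot\mathbf 1_{\{\mu_t>0\}}.
$$

This is exactly Algorithm 1 of [1], with $v_t$ abbreviating $\sum_{\tau=t}^T(\lambda_\tau-\mu_\tau)$. Step 1 reads only the prices and costs.

**Proposition 1.** *Every feasible solution of **WH** satisfies*

$$
\sum_{t=1}^T(p_ty_t-c_tx_t)\le v_1I_0+\sum_{t=1}^T\mu_tB_t, \tag{3}
$$

*and Algorithm 1 returns a feasible solution that attains equality.*

*Proof.* Apply (1) first to $x_t$ and then to $y_t$, with the bounds in (2):

$$
\begin{aligned}
p_ty_t-c_tx_t+v_{t+1}I_t
&= v_{t+1}I_{t-1}+(p_t-v_{t+1})\,y_t+(v_{t+1}-c_t)\,x_t\\
&\le (v_{t+1}-\mu_t)I_{t-1}+(p_t-v_{t+1}+\mu_t)\,y_t+\mu_tB_t\\
&\le v_tI_{t-1}+\mu_tB_t .
\end{aligned}
$$

Summing over $t$ gives (3), since the inventory terms telescope and $v_{T+1}=0$.

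Step 2 chooses the equality case of (1) each time. Its choices are feasible by induction: if $0\le I_{t-1}\le B_{t-1}$, then both intervals in (2) are nonempty, Step 2 picks an endpoint of each, and hence $0\le I_t\le B_t$. $\square$

## 3 Capacity Expansion Projects

Now let $0\le I_0\le B_0$ be given, together with $N\ge1$ projects. Executing project $n$ in period $t$ costs $g_{nt}$ and adds $b_n\ge0$ units of capacity from period $t$ onward. If $z_{nt}\in\{0,1\}$ records this decision, the capacities are

$$
B_t=B_0+\sum_{n=1}^N b_n\sum_{\tau=1}^t z_{n\tau}. \tag{4}
$$

The capacity expansion problem is the following program with $z$ required to be binary:

$$
\textbf{WH-B:}\qquad \max\ \Pi=\sum_{t=1}^T(p_ty_t-c_tx_t)-\sum_{n=1}^N\sum_{t=1}^T g_{nt}z_{nt}
$$

$$
\text{s.t.}\quad (2),\ (4),\qquad z\ge0,\qquad \sum_{t=1}^T z_{nt}\le1\quad(n=1,\dots,N).
$$

As written, **WH-B** is its linear relaxation.

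**Algorithm 2** (Capacity Expansion [1]).

*Step 1:* Carry out Step 1 of Algorithm 1 and form the tail sums $\bar\mu_t=\sum_{\tau=t}^T\mu_\tau$.

*Step 2:* For each $n$, choose any period $t_n$ that maximizes $b_n\bar\mu_t-g_{nt}$, and let $\alpha_n=(b_n\bar\mu_{t_n}-g_{nt_n})^+$. Set $z_{nt_n}=\mathbf 1_{\{\alpha_n>0\}}$, and $z_{nt}=0$ for $t\ne t_n$.

*Step 3:* Carry out Step 2 of Algorithm 1 with the capacities (4).

**Theorem 2** (Al-Gwaiz, Chao and Romeijn [1]). *Algorithm 2 runs in $\mathcal O(NT)$ time, and its output is optimal both for the capacity expansion problem and for the relaxation **WH-B**.*

*Proof.* Any feasible $z$, binary or not, gives nondecreasing capacities, so Proposition 1 applies. Substituting (4) into (3) gives

$$
\begin{aligned}
\Pi&\le v_1I_0+\bar\mu_1B_0+\sum_{n=1}^N\sum_{t=1}^T(b_n\bar\mu_t-g_{nt})\,z_{nt}\\
&\le v_1I_0+\bar\mu_1B_0+\sum_{n=1}^N\alpha_n .
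\end{aligned}
$$

The second inequality holds because, for each $n$, the weights $z_{nt}$ are nonnegative and sum to at most one. The last expression depends only on the data. Step 2 chooses a feasible binary $z$ that makes the second inequality tight, and by Proposition 1, Step 3 chooses feasible $x$ and $y$ that make the first tight. The output is therefore optimal for both problems.

Step 2 and the capacities $B_t=B_{t-1}+\sum_n b_nz_{nt}$ take $\mathcal O(NT)$ operations, and everything else takes $\mathcal O(T)$. $\square$

## 4 Cost Efficiency Projects

The second model of [1] also follows from Proposition 1. The capacities are given, as in Section 2, and there are $M\ge1$ projects, each executed at most once. Executing project $m$ in period $t$, recorded by $w_{mt}\in\{0,1\}$, costs $q_{mt}$ and lowers the unit production cost by $k_m\ge0$ from then on. Thus

$$
c_t=c_0-\sum_{m=1}^Mk_m\sum_{\tau=1}^tw_{m\tau},\qquad\text{where } c_0>\sum_{m=1}^M k_m .
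$$

Assume that $p_t\ge c_0$ for all $t$, and fix $w$. In Algorithm 1 we then have $v_{t+1}-\mu_t\le c_t\le p_t$, so $\lambda_t=p_t-v_{t+1}+\mu_t$ and $v_t=p_t$. Hence $\mu_t=p_{t+1}-c_t$ for $t<T$, and $\mu_T=0$. By Proposition 1, the best profit for this $w$, net of investment, is

$$
p_1I_0+\sum_{t=1}^{T-1}(p_{t+1}-c_0)B_t+\sum_{m=1}^M\sum_{t=1}^{T}\Bigl(k_m\sum_{\tau=t}^{T-1}B_\tau-q_{mt}\Bigr)w_{mt}.
$$

This is maximized by executing each project in a period where its coefficient is largest, provided that coefficient is positive, and omitting the project otherwise. Once the tail sums of the capacities are computed, this takes $\mathcal O(T)$ operations per project. Algorithm 1 then supplies production and sales. We have proved the following.

**Proposition 3** ([1, Proposition 3]). *When $p_t\ge c_0$ for every $t$, the cost efficiency problem above is solvable in $\mathcal O(MT)$ time.*

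## 5 Conclusion

The capacity expansion theorem follows from two uses of (1) per period and one maximum per project. The resulting bound can be read as a weak duality certificate with the multipliers of [1]. The simplification is that a single calculation constructs the certificate and shows that it is tight, so no dual program or KKT system has to be set up or verified. The argument depends on each operating decision having one affine upper bound, and it does not cover additional limits on production or sales rates.

## References

[1] M. Al-Gwaiz, X. Chao, and H. E. Romeijn. Technical note: Capacity expansion and cost efficiency improvement in the warehouse problem. *Naval Research Logistics*, 2016. doi:10.1002/nav.21703.

[2] R. Bellman. On the theory of dynamic programming – a warehousing problem. *Management Science*, 2(3):272–275, 1956.

[3] A. S. Cahn. The warehouse problem. *Bulletin of the American Mathematical Society*, 54:1073, 1948.

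[4] A. Charnes and W. W. Cooper. Generalizations of the warehousing model. *Operational Research Quarterly*, 6(4):131–172, 1955.

[5] A. Charnes, J. Drèze, and M. Miller. Decision and horizon rules for stochastic planning problems: A linear example. *Econometrica*, 34(2):307–330, 1966.

[6] S. E. Dreyfus. An analytic solution of the warehouse problem. *Management Science*, 4(1):99–104, 1957.

[7] W. L. Eastman. A note on the multi-commodity warehouse problem. *Management Science*, 5(3):327–331, 1959.

[8] L. A. Wolsey and H. Yaman. Convex hull results for the warehouse problem. *Discrete Optimization*, 30:108–120, 2018.
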